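\documentclass[aps,prb,twocolumn,nofootinbib,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{The Cost of Flux Attachment: No Bose Condensate from a Fermi Sea}
\author{Claude}
\date{Autonomous unpublished manuscript}

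\begin{abstract}
Can flux attachment turn weakly correlated fermions into a Bose condensate? We prove that it cannot, whatever the orbitals. If $N$ fermions in the plane have only a small fraction of their particles outside some Fermi sea, their Chern--Simons image has exponentially small weight on any macroscopically occupied orbital. No Hamiltonian, gap, smoothness, or translation symmetry is assumed. For every fermionic wave function, including any neural backbone, the condensate number of the image obeys $n_0\leq CN^{1-\alpha}[1+\Tr\gamma_F(1-\gamma_F)]^{\alpha}$, where $\gamma_F$ is the fermionic one-body density matrix and $C,\alpha>0$ are absolute constants. Every expansion of a condensed state in flux-attached Slater determinants has exponentially large total weight. We also find the optimal decay of typical coherence. Across a disk of radius $L$, the geometric mean of the bosonic density matrix of any flux-attached determinant is at most $C\bar\rho^{3/4}L^{-1/2}$, where $\bar\rho$ is the mean density. The filled lowest Landau level attains this bound, so the Girvin--MacDonald law is the best that free fermions can achieve.
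\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In two dimensions, a phase vortex on every particle pair converts an antisymmetric wave function into a symmetric one. The conversion is useful when a complicated state on one side becomes simple on the other. This is the basis of composite-particle theories of the quantum Hall effect \cite{GM,ZHK,Jain}. It is also the basis of trial states for frustrated bosons, in which the fermions fill a Landau level \cite{SGK14,SGK15}.

Badalyan, Nazaryan, and Sedrakyan recently built a neural wave function, ChernFormer, on the same map \cite{BNS}. They showed that at fixed particle number, and with unlimited capacity, a flux-attached fermionic network can approach any bosonic state, even an ideal condensate. A related completeness theorem holds for fermionic networks \cite{CarleoRossi}. As Ref.~\cite{BNS} notes, such statements describe a function class and not a cost. They leave open whether a condensate of many particles has a simple fermionic partner.

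The known examples suggest that it does not. In one dimension, the bosonic image of the uniform Fermi sea is the impenetrable gas \cite{Girardeau}, and Lenard proved that its largest occupation is $O(\sqrt N)$ \cite{Lenard}. In two dimensions, Girvin and MacDonald used the plasma analogy to obtain algebraic order for the bosonic images of Laughlin states, with decay $r^{-1/2}$ for the filled Landau level \cite{GM}. Lattice versions have been studied numerically \cite{Pauw}. Pitaevskii and Stringari excluded condensation in homogeneous fluids whose structure factor vanishes as $q^2$ \cite{PS}. Each of these arguments needs a particular state or a particular density response. A general Fermi sea can be inhomogeneous or gapless, and its density fluctuations can be much larger than that criterion allows. The contact zero inherited from the fermions is no obstruction either, because hard-core bosons can condense \cite{BNS,Tennie}.

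Three questions therefore remain. Can a well-chosen set of orbitals give a condensate? If not, how much fermionic correlation must be added? And how much coherence can free fermions supply?

We find the following. (i) No choice of orbitals gives a condensate. The probability that a fixed fraction of the bosons occupies any given orbital is exponentially small in $N$. (ii) The obstruction survives a small but extensive number of particle--hole excitations. A condensate thus requires a finite fraction of the fermions to leave every Fermi sea, and it requires exponential weight in any determinant expansion. (iii) Typical coherence decays at least as fast as the inverse square root of the distance, and this exponent is attained.

Section~\ref{sec:flux} states the main theorem and explains its mechanism. Section~\ref{sec:cond} derives the cost of a condensate. Section~\ref{sec:GM} gives the sharp decay law, and Section~\ref{sec:disc} discusses what remains open. The appendices contain the proofs.

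\section{Flux attachment on a Fermi sea}
\label{sec:flux}

\subsection{Two kinds of occupation}

We write positions as complex numbers. The statistical vortex centered at $x$ and the Chern--Simons phase are
\begin{equation}
 u_x(z)=\frac{z-x}{|z-x|},\qquad
 \chi=\prod_{i<j}\frac{z_i-z_j}{|z_i-z_j|},
\end{equation}
with $u_x(x)=1$ by convention. Multiplication by $\chi$ maps antisymmetric functions $\Psi_F\in L^2(\mathbb C^N)$ unitarily onto symmetric ones.

For a normalized $\Psi_F$, let $\gamma_F$ and $\gamma_B$ be the one-body density matrices of $\Psi_F$ and $\chi\Psi_F$, both with trace $N$. The condensate number $n_0$ is the largest eigenvalue of $\gamma_B$ \cite{PenroseOnsager}.

A \emph{Fermi sea} is any orthogonal projection $P$ of rank $N$ on $L^2(\mathbb C)$. Its Slater determinant is denoted by $S$ and is normalized. Throughout, a determinant is built from ordinary one-particle orbitals, without backflow. For a normalized orbital $\phi$, define
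\begin{equation}
 \hat n_\phi=\sum_{l=1}^N|\phi\rangle\langle\phi|_l,\qquad
 \hat m_P=\sum_{l=1}^N(1-P)_l .
\end{equation}
The first operator counts particles in $\phi$, and the second counts particles outside the sea. We write $\one(\cdot)$ for spectral projections. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

\subsection{The exclusion theorem}

\begin{theorem}
\label{thm:main}
There are absolute constants $c_0\in(0,1)$ and $p\geq1$ with the following property. Let $N\geq1$, $0<f\leq1$, and $\varepsilon=c_0f^p$. Let $P$ be any Fermi sea, and let $\Psi_F$ be antisymmetric with $\one(\hat m_P\leq\varepsilon N)\Psi_F=\Psi_F$. Then, for every normalized orbital $\phi$,
\begin{equation}
 \bigl\|\one(\hat n_\phi\geq fN)\,\chi\Psi_F\bigr\|
 \leq2\ee^{-\varepsilon N}\|\Psi_F\| .
 \label{eq:main}
\end{equation}
\end{theorem}

The theorem says that two large subspaces are almost orthogonal. One consists of all states with at least $fN$ bosons in $\phi$. The other is the image of all states with at most $\varepsilon N$ particle--hole excitations above $P$. Both $P$ and $\phi$ may depend on $N$, and the excited particles may be correlated in any way. For $f=1$ and $\Psi_F=S$, Eq.~\eqref{eq:main} bounds the overlap with an ideal condensate by $2\ee^{-c_0N}$.

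The proof occupies Appendices~\ref{app:det}--\ref{app:main}. It gives $p=2404$, a value we have not tried to optimize.

\subsection{Why can a Fermi sea not condense?}

Coherence between $x$ and $y$ is the overlap between the states left after removing a boson at $x$ and at $y$. Each removal leaves a missing charge and a vortex. Either can reveal where the removal took place and so destroy the overlap.

It is helpful to regard $|P(z,w)|^2$ as the conductance of a bond between $z$ and $w$. A function $U$ then has the energy
\begin{equation}
 \cE(U)=\frac12\iint|P(z,w)|^2\,|U(z)-U(w)|^2 .
 \label{eq:E}
\end{equation}
For real $U$, this is the variance of $\sum_lU(z_l)$. Hiding the missing charge requires large density fluctuations, and hence large conductances. This is the mechanism of Ref.~\cite{PS}. Hiding the vortex requires small $\cE(u_x\bar u_y)$, and hence small conductances. This is Anderson's orthogonality mechanism \cite{Anderson}. A determinant has only one network with which to meet both demands.

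The difficulty is that the network is arbitrary. It could conduct well toward a point and poorly around it. We show that this cannot happen at many points together. The vortex phases of those points are combined, by a Hilbert transform, into a density probe that has low energy and detects the missing charge. The probe is constructed without any knowledge of the bonds. A martingale version detects many removals at once, which gives the exponential in Eq.~\eqref{eq:main}.

\section{Condensates}
\label{sec:cond}

\subsection{How correlated must the backbone be?}

The quantity
\begin{equation}
 \cD=\Tr\gamma_F(1-\gamma_F)
\end{equation}
lies between $0$ and $N$ and vanishes exactly for Slater determinants. It measures the depletion of the best Fermi sea. Theorem~\ref{thm:main} turns it into a bound on condensation that holds for all wave functions.

\begin{corollary}
\label{cor:dep}
With $\alpha=1/(p+1)$, every normalized antisymmetric $\Psi_F$ satisfies
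\begin{equation}
 \frac{n_0}{N}\leq C\left(\frac{1+\cD}{N}\right)^{\alpha}.
 \label{eq:dep}
\end{equation}
In particular, $n_0\leq CN^{1-\alpha}$ for every flux-attached Slater determinant.
\end{corollary}

\begin{proof}
Let $1\geq\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $\gamma_F$, and let $P$ project on the first $N$ eigenvectors. Then
$\langle\hat m_P\rangle=\sum_{i>N}\lambda_i=\sum_{i\leq N}(1-\lambda_i)$, so
\[
 \cD\geq\lambda_N\langle\hat m_P\rangle+(1-\lambda_N)\langle\hat m_P\rangle
 =\langle\hat m_P\rangle .
\]
Take $\phi$ to be a leading eigenvector of $\gamma_B$. If $n_0\geq2fN$, the inequality $\hat n_\phi\leq N$ gives
\begin{equation}
 \bigl\|\one(\hat n_\phi\geq fN)\,\chi\Psi_F\bigr\|\geq\sqrt f .
 \label{eq:sqrtf}
\end{equation}
Put $f=n_0/2N$ and split $\Psi_F$ at $\hat m_P=\varepsilon N$. Theorem~\ref{thm:main} and Markov's inequality yield
\[
 \sqrt f\leq2\ee^{-\varepsilon N}+\sqrt{\frac{\cD}{\varepsilon N}}
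 \leq\frac{1+\sqrt\cD}{\sqrt{\varepsilon N}} .
\]
Thus $c_0f^{p+1}N\leq2(1+\cD)$.
\end{proof}

Equation~\eqref{eq:dep} applies to any ChernFormer, with any depth, backflow, or Jastrow factor. To hold a fixed condensate fraction as $N$ grows, the backbone must have $\cD$ proportional to $N$. This includes the shrinking-hole states of Ref.~\cite{BNS}. They approach uncorrelated bosons, while their fermionic partners remain extensively correlated.

\subsection{How many determinants are needed?}

One can instead add correlations by superposing determinants, each with its own orbitals.

\begin{corollary}
\label{cor:det}
Let $\Psi_F=\sum_{a=1}^Mc_aS_a$ be normalized, where the $S_a$ are arbitrary, possibly nonorthogonal, Slater determinants. If $n_0\geq2fN$ with $f>0$, and $\varepsilon=c_0f^p$, then
\begin{equation}
 \sum_a|c_a|\geq\frac{\sqrt f}{2}\,\ee^{\varepsilon N},\qquad
 M\geq\frac{\varepsilon N}{2\ln(9N/f)} .
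 \label{eq:count}
\end{equation}
\end{corollary}

Here the $c_a$ are complex coefficients. The first bound follows from Eqs.~\eqref{eq:main} and \eqref{eq:sqrtf} by the triangle inequality. It forces exponentially many determinants, unless the state is produced by cancellation among exponentially large coefficients. The second bound allows arbitrary cancellations and is proved in Appendix~\ref{app:main}.

Exponential weight is also sufficient. Place one orbital in each of $2N$ small disjoint disks. As the disks shrink, $\chi$ converts the determinant of any $N$ of these orbitals into their symmetrized product, times a constant phase. Add all $\binom{2N}{N}$ determinants with equal weights and with these phases removed. The uniform superposition of the orbitals then has occupation tending to $(N+1)/2$, while $\sum_a|c_a|\leq2^N$. The least weight needed for condensate fraction $1/2$ is therefore $\ee^{\Theta(N)}$.

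\section{The Girvin--MacDonald law as a universal limit}
\label{sec:GM}

Although a Fermi sea cannot condense, it can have algebraic order. To measure its strength, take a disk $\Lambda$ of radius $L$ and let $\Av_x$ denote the uniform average over $x\in\Lambda$. Define the mean density and the typical coherence by
\begin{equation}
 \begin{aligned}
 \bar\rho&=\Av_x\gamma_B(x,x),\\
 \gamma_{\rm typ}&=\exp\bigl[\Av_x\Av_y\ln|\gamma_B(x,y)|\bigr].
 \end{aligned}
\end{equation}
For a uniform ideal condensate, $\gamma_{\rm typ}=\bar\rho$. For a homogeneous state with power-law decay, $\gamma_{\rm typ}$ falls with $L$ by the same power.

\begin{theorem}
\label{thm:GM}
For every flux-attached Slater determinant and every disk,
\begin{equation}
 \gamma_{\rm typ}\leq C\,\bar\rho^{\,3/4}L^{-1/2}.
 \label{eq:GM}
\end{equation}
Conversely, for every disk and every $N\geq2$ there is a determinant with $\pi L^2\bar\rho=N/2$ whose image satisfies
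\begin{equation}
 \gamma_{\rm typ}\geq c\,\bar\rho^{\,3/4}L^{-1/2},\qquad n_0\geq cN^{3/4}.
 \label{eq:GMlow}
\end{equation}
\end{theorem}

The example is the filled lowest Landau level on the sphere, projected stereographically onto the plane. Its exponent is the one found in Ref.~\cite{GM}. The new statement is that no other determinant does better. Higher Landau levels, Chern bands, Fermi surfaces, and disordered orbitals all obey Eq.~\eqref{eq:GM} with the same constant.

The value $1/2$ comes from the two mechanisms of Sec.~\ref{sec:flux}. The charge probe $\ln|z-x|$ and the vortex angle $\arg(z-x)$ are conjugate harmonic functions. After averaging over $x$, their energies agree to leading order on each short bond. These energies enter the two overlap bounds with opposite signs, so the unknown network cancels in the product. Appendices~\ref{app:GM} and \ref{app:LLL} give the proof.

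\section{Discussion and outlook}
\label{sec:disc}

Flux attachment preserves every inner product, but it cannot map a nearly free fermionic state to a condensed bosonic one. For neural wave functions, this identifies what the backbone must do in a condensed phase: it must deplete every Fermi sea by a finite fraction. For composite-fermion trial states such as those of Ref.~\cite{SGK15}, it proves the absence of condensation uniformly in the Landau-level index. That absence also survives any correction that excites $o(N)$ fermions.

The results have three limits. First, they bound fermionic correlation and ordinary determinant expansions. They do not bound the number of network parameters or of backflow determinants, since a short formula can have extensive depletion. Second, the constants in Theorem~\ref{thm:main} are too small to constrain simulations with tens of particles. Third, the sharp exponent is established for typical coherence and not for the largest eigenvalue. Equation~\eqref{eq:GMlow} shows that the best $\alpha$ in Eq.~\eqref{eq:dep} is at most $1/4$. We conjecture that $n_0\leq CN^{3/4}$ for every flux-attached determinant. A proof would have to control, with the sharp exponent, the rare pairs of points that are more coherent than typical ones.

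\appendix

\section{Two overlap estimates}
\label{app:det}

Fix a determinant $S$ with projection $P$, and fix pointwise representatives of its orbitals. Write $\rho(z)=P(z,z)$ and call $\rho(Y)=\int_Y\rho$ the \emph{mass} of a set $Y$. The operator $N(Y)$ counts the particles in $Y$.

We use two standard facts about the distribution $|S|^2$ \cite{HKPV}. The mean of $\prod_lh(z_l)$ is $\det(PhP)$, computed on the range of $P$. The $k$-point correlation function is $\det[P(x_i,x_j)]\leq\prod_j\rho(x_j)$. They imply
\begin{align}
 \langle\ee^{N(Y)}\rangle&\leq\ee^{(\ee-1)\rho(Y)},\label{eq:expN}\\
 \Bigl\langle\prod_j\Bigl[\sum_lh_j(z_l)\Bigr]^2\Bigr\rangle
 &\leq\prod_j[1+\rho(Y_j)]\int\rho h_j^2\label{eq:second}
\end{align}
for $h_j\geq0$ supported in disjoint sets $Y_j$. For the second line, expand the squares to get $\prod_j[\int\rho h_j^2+(\int\rho h_j)^2]$ and apply Cauchy--Schwarz.

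For positive $d\times d$ matrices, $\det(AB)\leq\exp(\Tr AB-d)$. Hence, for real $g$,
\begin{equation}
 \begin{gathered}
 \det(P\ee^gP)\det(P\ee^{-g}P)\leq\ee^{\cK(g)},\\
 \cK(g)=\iint|P(z,w)|^2\bigl\{\cosh[g(z)-g(w)]-1\bigr\}.
 \end{gathered}
 \label{eq:K}
\end{equation}

For $x=(x_1,\ldots,x_k)$ with $1\leq k\leq N$, put $U_x=\prod_ju_{x_j}$ and define an $(N-k)$-particle vector
\begin{equation}
 v_x(z)=\sqrt{\frac{N!}{(N-k)!}}\;S(x,z)\prod_{l=1}^{N-k}U_x(z_l).
\end{equation}
Its squared norm is the correlation function, so $\|v_x\|^2\leq\prod_j\rho(x_j)$. When $v_x\neq0$, the unit vector $\omega_x=v_x/\|v_x\|$ is a Slater determinant. Its orbitals are $U_x$ times those functions in the range of $P$ that vanish at all $x_j$.

For normalized orbitals $\psi_j$ supported in disjoint sets $Y_j$, let
\begin{equation}
 w[\psi]=\int\chi(x)\prod_j\overline{\psi_j(x_j)}\;v_x\,\dd^{2k}x .
\end{equation}
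Annihilating one boson of $\chi S$ in each $\psi_j$ gives $\pm\chi\,w[\psi]$. Therefore
\begin{equation}
 \|w[\psi]\|^2=\Bigl\langle\prod_j\hat n_{\psi_j}\Bigr\rangle_{\chi S}.
 \label{eq:wnorm}
\end{equation}
Likewise, $|\gamma_B(x,y)|=|\langle v_y|v_x\rangle|$ for $k=1$.

\begin{lemma}
(a) For two $k$-tuples with $v_x,v_y\neq0$,
\begin{equation}
 |\langle\omega_y|\omega_x\rangle|^2\leq\exp[k-\cE(U_x\bar U_y)].
 \label{eq:vortex}
\end{equation}
(b) For two families $(\psi_j,Y_j)$ and $(\psi'_j,Y'_j)$ as above, and any bounded real $g$,
\begin{multline}
 |\langle w[\psi']|w[\psi]\rangle|^4\leq\ee^{\cK(g)}
 \prod_j[1+\rho(Y_j)][1+\rho(Y_j')]\\
 \times\prod_j\int_{Y_j}\rho\,\ee^{-g}\int_{Y'_j}\rho\,\ee^{g}.
 \label{eq:charge}
\end{multline}
\end{lemma}

Part (a) is Anderson's estimate \cite{Anderson}. Part (b) uses an exponential weight in the manner of McBryan and Spencer \cite{McBS}.

\begin{proof}
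(a) The projection $Q_x$ of $\omega_x$ satisfies $Q_x\leq U_xP\bar U_x$. The squared overlap is at most $\exp[\Tr Q_xQ_y-(N-k)]$. With $U=U_x\bar U_y$, we have $\Tr Q_xQ_y\leq\Tr PUP\bar U=N-\cE(U)$.

(b) Let $G$ be the sum of $g$ over all particles present, and let $h_j=\one_{Y_j}\ee^{-g/2}$. By Cauchy--Schwarz in $x$,
\begin{align*}
 \|\ee^{G/4}w[\psi]\|^2&\leq\int_{\prod_jY_j}\|\ee^{G/4}v_x\|^2\\
 &=\Bigl\langle\ee^{G/2}\prod_j\sum_lh_j(z_l)\Bigr\rangle_S .
\end{align*}
Cauchy--Schwarz and Eq.~\eqref{eq:second} then give
\[
 \|\ee^{G/4}w[\psi]\|^4\leq\det(P\ee^gP)\prod_j[1+\rho(Y_j)]\int_{Y_j}\rho\,\ee^{-g}.
\]
Treat $\ee^{-G/4}w[\psi']$ in the same way, multiply, and use Eq.~\eqref{eq:K}.
\end{proof}

\section{Ordered chains in an arbitrary density}
\label{app:geom}

Fix $\beta=1/200$. An annulus is a set $A=\{r\leq|z-a|<R\}$ with $0\leq r<R$, so disks are included. Its enlargement is $\lambda A=\{r/\lambda\leq|z-a|<\lambda R\}$. Our first lemma shows that vortex dipoles in separated annuli hardly affect one another. It is an area argument of the kind used for univalent functions.

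\begin{lemma}
\label{lem:screen}
There is an absolute $\lambda\geq8$ with the following property. Suppose $\lambda A_1,\ldots,\lambda A_k$ are disjoint and $x_l,y_l\in A_l$. For all but at most $\beta k$ indices $j$, there is a $24$th root of unity $\zeta_j$ such that
\begin{equation}
 \Theta_j=\prod_{l\neq j}u_{x_l}\bar u_{y_l}
\end{equation}
lies within angle $\pi/12$ of $\zeta_j$ throughout $A_j$.
\end{lemma}

\begin{proof}
Let $\theta$ be smooth, zero on $[0,1/2]$, and one on $[1,\infty)$. In coordinates centered on $A_l$, with radii $r,R$, set
\[
 F_l=\theta\Bigl(\frac{|z|}{\lambda R}\Bigr)\ln\frac{1-x_l/z}{1-y_l/z}
 +\theta\Bigl(\frac{r}{\lambda|z|}\Bigr)\ln\frac{1-z/x_l}{1-z/y_l}.
\]
Use principal logarithms, and omit the second term if $r=0$. The smooth function $F_l$ vanishes on $2A_l$. On each component of the complement of $\lambda A_l$, the phase $\ee^{\ii\im F_l}$ is a constant multiple of $u_{x_l}\bar u_{y_l}$. The derivative $\bar\partial F_l$ vanishes outside two dyadic shells in $\lambda A_l$, where it is $O(1/\lambda|z|)$.

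Let $F=\sum_lF_l$, which decays as $1/|z|$. Integration by parts and the disjointness of the shells give
\[
 \|\partial F\|_2^2=\|\bar\partial F\|_2^2\leq Ck/\lambda^2 .
\]
On the connected interior of $2A_j$, the function $F$ is holomorphic and $\ee^{\ii\im F}$ is a constant multiple of $\Theta_j$. Expand $F=\sum_ma_mz^m$ about the center of $A_j$. Then
\[
 D_j\equiv\int_{2A_j}|F'|^2=\pi\sum_{m\neq0}|m||a_m|^2\bigl|(2R)^{2m}-(r/2)^{2m}\bigr|,
\]
with only $m>0$ if $r=0$. Thus $|a_mz^m|\leq C2^{-|m|}\sqrt{D_j}$ on $A_j$ for $m\neq0$, and the oscillation of $\im F$ on $A_j$ is at most $C\sqrt{D_j}$. Since $\sum_jD_j\leq Ck/\lambda^2$, for large $\lambda$ the oscillation exceeds $\pi/12$ for at most $\beta k$ indices. An arc of length $\pi/12$ lies within $\pi/12$ of a $24$th root of unity.
\end{proof}

Fix this $\lambda$ and an integer $n\geq2$. A \emph{chain} $X_j$ is a union of $n$ disjoint sets $X_{j,1},\ldots,X_{j,n}$, called sites, each of mass one. We require a unit complex number $\sigma_j$ such that
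\begin{equation}
 \bigl|\arg[\bar\sigma_j\sgn(a-b)\,u_x(z)]\bigr|\leq\pi/4
 \label{eq:chain}
\end{equation}
whenever $z\in X_{j,a}$, $x\in X_{j,b}$, and $a\neq b$. An \emph{array} is a family of chains $X_j\subset A_j$ with the $\lambda A_j$ disjoint. Every subfamily of an array is an array.

\begin{lemma}
\label{lem:array}
Every measurable set of mass at least $C_0qn^6$ contains an array of $q$ chains.
\end{lemma}

\begin{proof}
We use Theorem~1.1 of Grigor'yan, Netrusov, and Yau \cite{GNY}. Consider a metric space whose balls are precompact, and in which every ball is covered by at most $K$ balls of half the radius. For every finite, nonzero, nonatomic Radon measure and every $q$, there are $q$ annuli with disjoint doubles, each carrying at least a fraction $c(K)/q$ of the measure.

Apply this to $\rho$ restricted to the given set, with the metric $|z-w|^{\ln2/\ln\lambda}$. Doubling in this metric is enlargement by $\lambda$. For a suitable $C_0\geq1$, each annulus contains a part of the set with mass at least $n^6$.

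Cut one such part into $n^2$ vertical strips of equal mass, and also into $n^2$ horizontal strips of equal mass. The cell masses, divided by the strip mass, form a doubly stochastic matrix. By the theorems of Birkhoff and Carath\'eodory, it is a convex combination of at most $n^4$ permutation matrices. Some permutation therefore selects $n^2$ cells, each of mass at least one. By the Erd\H{o}s--Szekeres theorem \cite{ES}, $n$ of these cells are monotone in both coordinates. Displacements from earlier to later cells lie in one quadrant, which is Eq.~\eqref{eq:chain}. Finally, trim each cell to mass one.
\end{proof}

\section{Joint occupation of many chains}
\label{app:key}

The next lemma is the central step. The trivial bound is $n^k$, and we gain a power of $n$ from every chain simultaneously.

\begin{lemma}
\label{lem:key}
There is an absolute $n_*$ such that, for $n\geq n_*$, every array of $k$ chains and all normalized orbitals $\phi_j$ supported in $X_j$ satisfy
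\begin{equation}
 \Bigl\langle\prod_{j=1}^k\hat n_{\phi_j}\Bigr\rangle_{\chi S}\leq2n^{(1-\beta)k}.
 \label{eq:key}
\end{equation}
\end{lemma}

We may assume $1\leq k\leq N$. Put $W=w[\phi]$ and $\tau=n^{-\beta k}$, and suppose that $\|W\|^2>2\tau n^k$. We show that $n$ is then bounded by an absolute constant.

\subsection{Many vortex configurations have low energy}

Expand $\phi_j$ in normalized orbitals $\phi_{j,a}$ supported on its sites. For $i=(i_1,\ldots,i_k)\in\{1,\ldots,n\}^k$, let $w_i=w[\phi_{1,i_1},\ldots,\phi_{k,i_k}]$. Then $W$ is a combination of the $w_i$ whose coefficients form a unit vector. Since each site has mass one,
\begin{equation}
 \int\prod_j|\phi_{j,i_j}(x_j)|\;\|v_x\|\,\dd^{2k}x\leq1 .
 \label{eq:massone}
\end{equation}
In particular, $\|w_i\|\leq1$. With $\Phi=W/\|W\|$, we have $\|W\|^2\leq\sum_i|\langle\Phi|w_i\rangle|^2$. At least $\tau n^k$ indices therefore satisfy
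\begin{equation}
 |\langle\Phi|w_i\rangle|^2\geq\tau .
 \label{eq:good}
\end{equation}
For each of them, Eq.~\eqref{eq:massone} provides a tuple $x(i)\in\prod_jX_{j,i_j}$ with $|\langle\Phi|\omega_{x(i)}\rangle|^2\geq\tau$.

After their phases are aligned with $\Phi$, the mean of these vectors has squared norm at least $\tau$. The mean modulus of their pairwise overlaps is thus at least $\tau$. Hence one of the tuples, call it $y$, satisfies $|\langle\omega_y|\omega_{x(i)}\rangle|\geq\tau/2$ for at least a fraction $\tau/2$ of the indices. For those indices, Eq.~\eqref{eq:vortex} gives
\begin{equation}
 \cE(U^i)\leq k+2\ln(2/\tau),\qquad U^i=U_{x(i)}\bar U_y .
 \label{eq:lowE}
\end{equation}

Apply Lemma~\ref{lem:screen} to each pair $x(i),y$. Label each chain by its root $\zeta_j$, or as exceptional. There are at most $25^k$ label patterns. For each pattern, the indices $i_j$ of the exceptional chains take at most $n^{\beta k}$ values. We can therefore pass to a set $\cG$ on which Eqs.~\eqref{eq:good} and \eqref{eq:lowE} hold, the pattern and the exceptional indices are constant, and
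\begin{equation}
 |\cG|\geq50^{-k}n^{(1-3\beta)k}.
 \label{eq:sizeG}
\end{equation}

\subsection{A Hilbert transform that measures entropy}

Given probabilities $\mu_1,\ldots,\mu_n$, divide $[0,1]$ into consecutive intervals $I_a$ of lengths $\mu_a$, discarding empty ones. Define
\begin{equation}
 \begin{gathered}
 \kappa_{ab}=\int_{I_a}\!\int_{I_b}\frac{\dd s\,\dd t}{|s-t|}\quad(a\neq b),\\
 (TF)(a)=\frac1{\mu_a}\sum_{b\neq a}\sgn(a-b)\,\kappa_{ab}F(b).
 \end{gathered}
\end{equation}
Testing a sign kernel against the Hilbert kernel is the classical way to obtain the logarithm in triangular truncation \cite{KP}. Here the logarithm becomes an entropy. With $s_a=\mu_1+\cdots+\mu_a$, direct integration gives
$\sum_{b<a}\kappa_{ab}=s_a\ln s_a-s_{a-1}\ln s_{a-1}-\mu_a\ln\mu_a$. Summing over $a$,
\begin{equation}
 \frac12\sum_{a\neq b}\kappa_{ab}=-\sum_a\mu_a\ln\mu_a .
 \label{eq:entropy}
\end{equation}

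The operator $T$ applies the principal-value kernel $1/(s-t)$ to a step function and averages the result over each $I_a$. By the theorem of M.~Riesz, with the constant of Pichorides \cite{Pichorides}, this kernel has norm $\pi\cot(\pi/2r)\leq2r$ on $L^r(\mathbb R)$ for $r\geq2$. Averaging is a contraction, so the same bounds hold for $T$ on $L^r(\mu)$. In particular, $\EE_\mu|T1|\leq\pi$. If $|F|\leq4$, then
$\EE_\mu|TF|^{2m}\leq(16m)^{2m}\EE_\mu|F|^2/16$. Using $(2m)!\geq(2m/\ee)^{2m}$ and $\sum_{m\geq1}(\ee/4)^{2m}<1$, we obtain
\begin{equation}
 \EE_\mu\Bigl[\cosh\frac{|TF|}{32}-1\Bigr]\leq\frac1{16}\EE_\mu|F|^2 .
 \label{eq:cosh}
\end{equation}

\subsection{Turning the vortices into a density probe}

Let $i$ be uniformly distributed on $\cG$, with expectation $\EE$. For each fixed $z$, form the martingale
\begin{equation}
 V_j(z)=\EE[U^i(z)\mid i_1,\ldots,i_j],\qquad \Delta_j=V_j-V_{j-1}.
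\end{equation}
Let $T_j$ be the operator $T$ acting on the variable $i_j$, with $\mu$ its conditional law given $i_1,\ldots,i_{j-1}$. The probe is the bounded nonnegative function
\begin{equation}
 g^i(z)=\frac1{32}\max_j|T_j\Delta_j(z)| .
\end{equation}

We first bound its energy. The difference $|g^i(z)-g^i(w)|$ is at most $\frac1{32}\max_j|T_j[\Delta_j(z)-\Delta_j(w)]|$. Bound $\cosh-1$ of this maximum by the sum over $j$, and apply Eq.~\eqref{eq:cosh} conditionally. Martingale differences are orthogonal, so
\[
 \EE\bigl\{\cosh[g^i(z)-g^i(w)]-1\bigr\}\leq\frac1{16}\EE|U^i(z)-U^i(w)|^2 .
\]
The same argument gives $\EE\cosh g^i(z)\leq17/16$. Consequently,
\begin{equation}
 \EE\,\cK(g^i)\leq\tfrac18\EE\,\cE(U^i),\qquad \EE\,\ee^{g^i(z)}\leq3 .
 \label{eq:probeE}
\end{equation}

Next we show that the probe is large on the selected sites. Let $j$ be nonexceptional and $z\in X_{j,a}$. Write $U^i=u_{x_j(i)}\bar u_{y_j}\Theta_j$. For every $i\in\cG$ with $i_j=b\neq a$, Eq.~\eqref{eq:chain} and Lemma~\ref{lem:screen} give
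\[
 \re\bigl[\bar\sigma_j\bar\zeta_j\,u_{y_j}(z)\sgn(a-b)\,U^i(z)\bigr]
 \geq\cos\frac\pi3=\frac12 .
\]
The factor $\bar\sigma_j\bar\zeta_ju_{y_j}(z)$ does not depend on $i$, so this inequality passes to $V_j(z)$. Also, $V_{j-1}(z)$ does not depend on $i_j$ and has modulus at most one. Hence, when $i_j=a$,
\[
 32\inf_{X_{j,a}}g^i\geq\frac1{2\mu_a}\sum_{b\neq a}\kappa_{ab}-|(T1)(a)| .
\]
By Eq.~\eqref{eq:entropy}, the mean of the right side is at least $H_j-\pi$, where $H_j$ is the Shannon entropy of $i_j$ conditioned on the earlier indices. For an exceptional chain, $H_j=0$, and the same lower bound follows from $g^i\geq0$. The chain rule $\sum_jH_j=\ln|\cG|$ gives
\begin{equation}
 \EE\sum_j\inf_{X_{j,i_j}}g^i\geq\frac{\ln|\cG|-\pi k}{32}.
 \label{eq:gain}
\end{equation}

\subsection{The contradiction}

For $i\in\cG$, Eq.~\eqref{eq:good} gives $|\langle W|w_i\rangle|^4\geq\tau^4n^{2k}$. Apply Eq.~\eqref{eq:charge} with $Y_j=X_{j,i_j}$, $Y_j'=X_j$, and $g=g^i$. Taking logarithms,
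\begin{multline*}
 \sum_j\inf_{X_{j,i_j}}g^i\leq4\ln\frac1\tau+k\ln4+\cK(g^i)\\
 +\sum_j\ln\Bigl(\frac1n\int_{X_j}\rho\,\ee^{g^i}\Bigr).
\end{multline*}
Average over $i$. By Jensen's inequality and Eq.~\eqref{eq:probeE}, the last sum contributes at most $k\ln3$. Equations~\eqref{eq:lowE}, \eqref{eq:probeE}, and \eqref{eq:gain} then yield
\[
 \ln|\cG|\leq136\ln(1/\tau)+Ck .
\]
Comparison with Eq.~\eqref{eq:sizeG} gives $(1-139\beta)\ln n\leq C$. Since $\beta=1/200$, this bounds $n$ and proves Lemma~\ref{lem:key}.

\section{Proof of the exclusion theorem and the determinant count}
\label{app:main}

\subsection{One determinant}

We first prove, for every $N$, $S$, $\phi$, and $0<f\leq1$, that
\begin{equation}
 \|\one(\hat n_\phi\geq fN)\chi S\|^2\leq4\exp(-c_1f^{1202}N).
 \label{eq:single}
\end{equation}
Let $n$ be the least integer with $n\geq n_*$ and $n^{-\beta}\leq f/24$, so that $n\leq Cf^{-200}$. Put $q=\lfloor fN/(8C_0n^6)\rfloor$. It suffices to bound the left side of Eq.~\eqref{eq:single} by $3\ee^{-qf/24}$. This is trivial for $q=0$.

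For $q\geq1$, use Lemma~\ref{lem:array} to remove arrays of $q$ chains, one after another, until the remaining set $E$ has mass at most $fN/8$. The number of arrays is $r\leq N/(qn)$. On each chain $X$, let $\phi_X$ be the normalized restriction of $\phi$, or any normalized orbital on $X$ if that restriction vanishes. Let $Z_s$ be the sum of $\hat n_{\phi_X}$ over array $s$. The orbital $\phi$ lies in the range of the projection $\one_E+\sum_X|\phi_X\rangle\langle\phi_X|$. Hence
\begin{equation}
 \hat n_\phi\leq N(E)+\sum_{s=1}^rZ_s,
 \label{eq:dom}
\end{equation}
and the two sides commute. The operators $\hat n_{\phi_X}$, $N(X)$, and $N(E)$ also commute with one another, so we treat them as random variables in the state $\chi S$. Particle counts have the same law as in $S$.

Since $\hat n_{\phi_X}\leq N(X)$, we have $Z_s\leq Z'+Z''$, with
\[
 Z'=\sum_X\min(\hat n_{\phi_X},3n),\qquad Z''=\sum_X[N(X)-3n]_+ .
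\]
Expand the following products over subfamilies of the array, and use Eqs.~\eqref{eq:key} and \eqref{eq:expN}:
\begin{align*}
 \langle\ee^{Z'/3n}\rangle&\leq\Bigl\langle\prod_X(1+\hat n_{\phi_X}/n)\Bigr\rangle\leq2(1+n^{-\beta})^q,\\
 \langle\ee^{Z''}\rangle&\leq\Bigl\langle\prod_X(1+\ee^{N(X)-3n})\Bigr\rangle\leq(1+\ee^{-n})^q .
\end{align*}
Cauchy--Schwarz gives $\langle\ee^{Z_s/6n}\rangle\leq2\ee^{qf/24}$. By H\"older's inequality over the $r$ arrays, and because $1/(nr)\geq q/N$,
\[
 \Bigl\langle\exp\Bigl(\frac q{6N}\sum_sZ_s\Bigr)\Bigr\rangle\leq2\ee^{qf/24}.
\]
The probability that $\sum_sZ_s\geq fN/2$ is therefore at most $2\ee^{-qf/24}$. By Eq.~\eqref{eq:expN}, the probability that $N(E)\geq fN/2$ is at most $\ee^{-fN/4}\leq\ee^{-qf/24}$. With Eq.~\eqref{eq:dom}, this proves Eq.~\eqref{eq:single}. We may take $c_1\leq1$.

\subsection{Particle--hole excitations}

Define $\varepsilon=c_0f^{2404}$ by $\sqrt\varepsilon=c_1(f/2)^{1202}/12$. Then $\varepsilon\leq f/2$, and
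\[
 B\equiv\sum_{j\leq\varepsilon N}\binom Nj\leq(\ee/\varepsilon)^{\varepsilon N}\leq\ee^{2\sqrt\varepsilon N}.
\]
Work in the full tensor-product space. Decompose $\Psi_F$ according to the set $I$ of particle labels outside $P$, where $|I|\leq\varepsilon N$. Each component is antisymmetric in the other $N'=N-|I|$ variables and lies in the range of $P$ in each of them. Expand it in the $\binom N{|I|}$ determinants formed from a fixed orthonormal basis of that range. This writes $\Psi_F$ as at most $B^2$ orthogonal terms of the form $\Xi(z_I)S'(z_{I^c})$.

If $\hat n_\phi\geq fN$, the particles in $I^c$ contribute at least $fN'/2$. For fixed $z_I$, the product $\chi S'$ is a flux-attached determinant of those $N'\geq N/2$ particles, up to a constant phase. Indeed, the vortices at $z_I$ only multiply the orbitals by a common phase function. Equation~\eqref{eq:single}, with $f/2$ and $N'$, bounds the projected norm of each term by $2\ee^{-3\sqrt\varepsilon N}$ times its norm. The norms of the terms sum to at most $B\|\Psi_F\|$. The total is at most $2\ee^{-\sqrt\varepsilon N}\|\Psi_F\|$, which proves Theorem~\ref{thm:main}.

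\subsection{Arbitrary coefficients}

To prove the second bound in Eq.~\eqref{eq:count}, we may assume $M\leq N$. Choose $M$ disjoint blocks of $b=\lfloor N/M\rfloor$ particle labels. Let $\Pi_a$ project all particles of block $a$ into the Fermi sea $P_a$ of $S_a$. These projections commute and $\Pi_aS_a=S_a$, so $\prod_a(1-\Pi_a)\Psi_F=0$. Thus $\Psi_F$ is the orthogonal sum of
\[
 \Xi_a=\Pi_a\prod_{a'<a}(1-\Pi_{a'})\Psi_F .
\]
It also equals $\sum_a\mathcal A\Xi_a$, where $\mathcal A$ is the antisymmetrizing projection.

In an antisymmetric state with $\hat m_{P_a}=m$, the probability of $\Pi_a$ is $\binom{N-m}b/\binom Nb\leq\ee^{-mb/N}$. Taking adjoints gives
$\|\one(\hat m_{P_a}>\varepsilon N)\mathcal A\Pi_a\|\leq\ee^{-\varepsilon b/2}$.
Apply Theorem~\ref{thm:main} to the remaining part of each $\mathcal A\Xi_a$. By Eq.~\eqref{eq:sqrtf},
\[
 \sqrt f\leq(2\ee^{-\varepsilon N}+\ee^{-\varepsilon b/2})\sum_a\|\Xi_a\|
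 \leq3\sqrt M\,\ee^{-\varepsilon b/2}.
\]
Since $b\geq N/2M$ and $M\leq N$, the bound follows.

\section{The sharp bound on typical coherence}
\label{app:GM}

By translation and scaling, take $\Lambda$ to be the unit disk, with mass $N_\Lambda>0$. Fix a small absolute $R\leq1/8$, chosen below, and put
\[
 r_x(z)=\min(|z-x|,R),\qquad h=r_x/r_y .
\]
For almost all $x,y$, both $\rho h$ and $\rho/h$ are integrable. Let $P_x=P(\cdot,x)$ and $K=Ph^{-1}P$ on the range of $P$. Expanding $S(x,\cdot)$ in minors and using Cramer's rule,
\begin{align*}
 \Bigl\|\prod_lh(z_l)^{-1/2}\,v_x\Bigr\|^2&=\det K\,\langle P_x|K^{-1}|P_x\rangle\\
 &\leq\det K\,\langle P_x|h|P_x\rangle .
\end{align*}
The last step follows from $|\langle P_x|\psi\rangle|^2\leq\langle P_x|h|P_x\rangle\langle\psi|K|\psi\rangle$ with $\psi=K^{-1}P_x$. Use the inverse weight for $v_y$. Equations~\eqref{eq:K} and \eqref{eq:vortex} give the two bounds
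\begin{align}
 |\gamma_B(x,y)|^2&\leq\ee^{\cK(\ln h)}\langle P_x|h|P_x\rangle\langle P_y|h^{-1}|P_y\rangle,\\
 |\gamma_B(x,y)|^2&\leq\ee^{1-\cE(u_x\bar u_y)}\rho(x)\rho(y).
\end{align}

Multiply them and average the logarithm over $x,y\in\Lambda$. Write $d=|z-w|$ and
\[
 s=\iint_{w\in\Lambda}|P(z,w)|^2\min(d,1)^2 .
\]
Since $\Av_y(1/r_y)\leq C$ everywhere, Cauchy--Schwarz gives
$\Av_x\Av_y\langle P_x|h|P_x\rangle\leq C\sqrt{N_\Lambda s}$, and similarly for the factor at $y$. Jensen's inequality now yields
\begin{equation}
 \gamma_{\rm typ}^4\leq CN_\Lambda^3\,s\,\exp\iint|P(z,w)|^2(a-b),
 \label{eq:typ4}
\end{equation}
where
\begin{align*}
 a&=A(z,w)A(w,z)-1,&A(z,w)&=\Av_x\frac{r_x(z)}{r_x(w)},\\
 b&=1-|\Av_xF(x)|^2,&F(x)&=u_x(z)\bar u_x(w).
\end{align*}
Both $a$ and $b$ are symmetric in $z,w$. If both points are at distance at least $R$ from $\Lambda$, then $a=0\leq b$. We claim that
\begin{equation}
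 b-a\geq c\min(d,1)^2\quad\text{if }|w|<1+R.
 \label{eq:bond}
\end{equation}
Given this, Eq.~\eqref{eq:typ4} is at most $CN_\Lambda^3s\ee^{-cs}\leq CN_\Lambda^3$, which is Eq.~\eqref{eq:GM}.

In the proof of Eq.~\eqref{eq:bond}, constants are independent of $R$. Let $\xi=(w-z)/(w-x)$, so that $F=(1-\xi)/|1-\xi|$, and define
\[
 J(t_1,t_2)=\Av_x\bigl[(\im\xi)^2\,\one(t_1\leq|x-w|\leq t_2)\bigr].
\]
We have $b=\Av_x|F-1|^2-|\Av_x(F-1)|^2$ and $|F-1|\leq2|\xi|$. For $|\xi|\leq1/2$, also $|F-1|^2=(\im\xi)^2+O(|\xi|^3)$. The cubic error integrates to $O(d^2)$, so
\begin{equation}
 b\geq J(2d,\infty)-Cd^2 .
 \label{eq:blow}
\end{equation}

A circle of radius $t\leq1/2$ about $w$ crosses the boundary of $\Lambda$ only if $t>\bigl||w|-1\bigr|$. It then meets $\Lambda$ in an arc of half-angle $\vartheta$, with $\cos\vartheta=(t^2+|w|^2-1)/(2t|w|)$. This has two consequences. First, for $4R\leq t\leq1/2$, the circle has an arc of angle at least $2\pi/3$ in $\Lambda$. Therefore
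\begin{equation}
 J(t,\infty)\geq cd^2\ln\frac1{2t},\qquad4R\leq t\leq\tfrac12 .
 \label{eq:Jlow}
\end{equation}
Second, the angular integral of $\xi^2$ vanishes on a full circle. On an arc, its modulus is $(d/t)^2|\sin2\vartheta|$, and $|\sin2\vartheta|\leq C\bigl(t+\bigl||w|-1\bigr|/t\bigr)$. Integration in $t$ shows that replacing $(\im\xi)^2$ by $(\re\xi)^2$ changes $J(t_1,t_2)$ by $O(d^2)$ whenever $t_2\leq1/2$.

The ratio $r_x(z)/r_x(w)$ differs from one only for $x$ within distance $R$ of $z$ or $w$. There it differs by at most $\min(d,R)/r_x(w)$. Hence
\begin{equation}
 |A-1|\leq CR\min(d,R),\qquad a\leq CR^2 .
 \label{eq:acrude}
\end{equation}
We now distinguish three ranges of $d$.

\emph{Short bonds, $d\leq2R$.} By Eq.~\eqref{eq:acrude},
\[
 a\leq\Av_x\frac{[r_x(z)-r_x(w)]^2}{r_x(z)r_x(w)}+Cd^2 .
\]
The integrand vanishes for $|x-w|\geq4R$. Elsewhere it is at most its untruncated value $(|1-\xi|-1)^2/|1-\xi|$. On $|x-w|\leq2d$, this is at most $d^2/(|z-x||w-x|)$ and integrates to $O(d^2)$. Outside that disk, it equals $(\re\xi)^2+O(|\xi|^3)$. Thus $a\leq J(2d,4R)+Cd^2$. Equations~\eqref{eq:blow} and \eqref{eq:Jlow} give
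$b-a\geq[c\ln(1/8R)-C]d^2$.

\emph{Intermediate bonds, $2R<d\leq d_0$.} Equations~\eqref{eq:blow}--\eqref{eq:acrude} give $b-a\geq[c\ln(1/2d)-C]d^2\geq d^2$, once the absolute constant $d_0$ is small enough.

\emph{Long bonds, $d>d_0$.} The function $b$ is continuous on the compact set $\{|w|\leq2,\ d\geq d_0\}$, with $z=\infty$ included. It is positive there, because $F$ is not constant on $\Lambda$; at $z=\infty$, use $\bar u_x(w)$ in place of $F$. So $b\geq c$, while $a\leq CR^2$.

Choosing $d_0$ first and then $R$ proves Eq.~\eqref{eq:bond}.

\section{The lowest Landau level attains the bound}
\label{app:LLL}

Let $\Lambda$ again be the unit disk, and let $\mathcal H_N$ be spanned by
\[
 \bar z^{\,j}(1+|z|^2)^{-(N+1)/2},\qquad0\leq j<N .
\]
Its determinant has density $\rho=N/[\pi(1+|z|^2)^2]$. Thus $\rho(\Lambda)=N/2$, and $\rho\geq N/4\pi$ on $\Lambda$. The bosonic image is proportional to
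$\prod_{i<j}|z_i-z_j|\prod_l(1+|z_l|^2)^{-(N+1)/2}$, so $\gamma_B\geq0$. The vector $\omega_x$ is the determinant of $\delta_x\mathcal H_{N-1}$, where
\[
 \delta_x(z)=\frac{|z-x|}{\sqrt{(1+|z|^2)(1+|x|^2)}}
\]
is the chordal distance.

Rotations of the sphere act unitarily on $L^2(\mathbb C)$ in a monopole background. The irreducible $SU(2)$ subspaces are the Landau levels, of dimensions $N-1,N+1,\ldots$, and the lowest is $\mathcal H_{N-1}$ \cite{WuYang}. Rotations carry the functions $\delta_x$ into one another. The principal angles $\theta_j$ between $\mathcal H_{N-1}$ and $\delta_x\mathcal H_{N-1}$ can therefore be computed at $x=0$, where angular momentum is conserved. In orbital $j$, the variable $\delta_0^2$ has the beta distribution with parameters $j+1$ and $N-1-j$. Hence
\[
 \cos\theta_j=\frac{\langle\delta_0\rangle}{\langle\delta_0^2\rangle^{1/2}}
 =\frac{\eta(j+1)}{\eta(N)},\qquad
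 \eta(t)=\frac{\Gamma(t+\frac12)}{\sqrt t\,\Gamma(t)} .
\]
On the integers, $\eta$ increases from $\sqrt\pi/2$ to $1$, and $\ln\eta(t)=-1/(8t)+O(t^{-2})$. It follows that
\begin{equation}
 \prod_j\cos^2\theta_j\geq cN^{-1/4},\qquad
 \sum_j\tan^2\theta_j\leq C\ln N,
 \label{eq:angles}
\end{equation}
and that $\tan^2\theta_j<1/2$.

Write $\delta_x\mathcal H_{N-1}$ as the graph of an operator $Y_x$ from $\mathcal H_{N-1}$ to its orthogonal complement. Its singular values are $\tan\theta_j$, and
\[
 |\langle\omega_y|\omega_x\rangle|=|\det(1+Y_y^\dagger Y_x)|\prod_j\cos^2\theta_j .
\]
Since $\|Y_y^\dagger Y_x\|\leq1/2$, the logarithmic series gives
\[
 \ln|\det(1+Y_y^\dagger Y_x)|\geq\re\Tr Y_y^\dagger Y_x-\Tr Y_xY_x^\dagger Y_yY_y^\dagger .
\]
The average of the first term is the squared Hilbert--Schmidt norm of $\Av_xY_x$, which is nonnegative. The uniform measure on $\Lambda$ is at most four times the normalized spherical measure. The average of the second trace is therefore at most $16\Tr Z^2$, where $Z$ is the spherical mean of $Y_xY_x^\dagger$. This operator commutes with rotations, so each nonzero eigenvalue has multiplicity at least $N-1$. By Eq.~\eqref{eq:angles},
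\[
 \Tr Z^2\leq\frac{(\Tr Z)^2}{N-1}\leq C\frac{\ln^2N}{N-1}\leq C .
\]
We conclude that $\gamma_{\rm typ}\geq cN^{3/4}$. Finally, the constant orbital on $\Lambda$ has occupation $\pi\Av_x\Av_y\gamma_B\geq\pi\gamma_{\rm typ}$. This proves Eq.~\eqref{eq:GMlow} and completes the proof of Theorem~\ref{thm:GM}.

\end{document}
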